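\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A short proof of concentration for the number of isolated vertices in the Erd\H{o}s-R\'{e}nyi random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y$ count the isolated vertices of the Erd\H{o}s-R\'{e}nyi random graph with $n\ge 2$ vertices and edge probability $p\in(0,1)$. Ghosh, Goldstein and Rai\v{c} used a size bias coupling to bound the moment generating function and both tails of $Y$. We give a short, self-contained proof of their theorem, with the same constants and for all such $n$ and $p$. Both tails follow from the single estimate
\[
E(1+x)^{Y/2}\le \left(1+(1-p)^{n-1}x\right)^{n/2}\quad\mbox{for all $x>-1$.}
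\]
This estimate is a special case of an inequality of Finner. Here it is proved directly, by adding one vertex to the graph and applying the Cauchy-Schwarz inequality. No coupling or correlation inequality is needed.
\end{abstract}

{\renewcommand{\thefootnote}{}
\footnotetext{2020 {\em Mathematics Subject Classification}: Primary 60E15; Secondary 60C05, 05C80.}
\footnotetext{{\em Keywords}: Tail bounds; isolated vertices; Cauchy-Schwarz inequality}}

\section{Introduction and main result}

Given $n\in\{1,2,\ldots\}$ and $p\in(0,1)$, form the Erd\H{o}s-R\'{e}nyi random graph $K$ on $\{1,\ldots,n\}$ by joining each pair of distinct vertices with probability $p$, independently over pairs. With $d(v)$ the degree of the vertex $v$, the number of isolated vertices of $K$ is
\[
Y=\sum_{v=1}^n 1(d(v)=0).
\]
Throughout we write $q=1-p$, and $\pi=q^{n-1}$ for the probability that a given vertex is isolated. For $n\ge2$ the variable $Y$ is not constant, and has mean and variance
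\begin{equation}\label{meanvar}
\mu=n\pi\quad\mbox{and}\quad \sigma^2=\mu\left(1+(np-1)q^{n-2}\right);
\end{equation}
see \cite{kordecki}.

The range of $p$ in which $Y$ is asymptotically normal was determined by \cite{barbour82} and \cite{bkr}. A large deviation principle is due to \cite{oc}, and bounds on the ratio of the tail of the standardized count to the normal tail to \cite{raic}. \cite{puh} studies the large, moderate and normal deviations of the count when the vertices arrive one at a time, which is also the point of view taken below.

For fixed $n$ and $p$, \cite{ggr} obtained the explicit bounds stated here as Theorem \ref{thm-main}. Their argument starts from the size bias coupling of \cite{golrinott} and derives two differential inequalities for the moment generating function of $Y$. The one for the right tail uses the correlation inequality of \cite{harris}, and the one for the left tail a count of the vertices of degree one. Later, \cite{bgi} gave a simpler treatment by means of a bounded coupling for $n-Y$, which leads to different bounds, expressed through $n-\mu$ in place of $\mu$. Example 3.8 of \cite{cgj} gives a left tail bound about a shifted mean.

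Our purpose is to give a short proof of the full result, Theorem 1.1 of \cite{ggr}, in which one probabilistic step serves for both tails.

\begin{theorem}\label{thm-main}
Let $n\ge2$ and $p\in(0,1)$, and put $W=(Y-\mu)/\sigma$ and $M(\theta)=Ee^{\theta W}$. Define
\[
\gamma_s=e^s(pe^s+q)^{n-2}(npe^s+q)+(n-1)p+1\quad\mbox{and}\quad
H(\theta)=\frac{\mu}{2\sigma^2}\int_0^\theta s\gamma_{s/\sigma}\,ds.
\]
Then $M(\theta)\le\exp H(\theta)$ whenever $\theta\ge0$, and
\begin{equation}\label{right}
P(W\ge t)\le\inf_{\theta\ge0}\exp(-\theta t+H(\theta))\quad\mbox{for all $t>0$.}
\end{equation}
Further, $M(\theta)\le\exp(\mu\theta^2/\sigma^2)$ whenever $\theta\le0$, and
\begin{equation}\label{left}
P(W\le -t)\le\exp\left(-\frac{t^2\sigma^2}{4\mu}\right)\quad\mbox{for all $t>0$.}
\end{equation}
\end{theorem}

In Section \ref{sec-proof} both bounds on $M$ are deduced from the sharper inequality
\begin{equation}\label{ML}
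M(\theta)\le\exp L(\theta/\sigma)\quad\mbox{for all real $\theta$, where}\quad
L(s)=\frac n2\log\left(1-\pi+\pi e^{2s}\right)-\mu s,
\end{equation}
which is an equality when $n=2$. Inequality (\ref{ML}) also supplies an explicit constant in the Gaussian right tail bound for sparse graphs.

\begin{corollary}\label{cor}
For all $n\ge2$, $p\in(0,1)$ and $t\ge0$,
\begin{equation}\label{gauss}
P(W\ge t)\le\exp(-t^2\sigma^2/n).
\end{equation}
Hence, if $p=p_n\in(0,1)$ and $np_n\to c\in(0,\infty)$, there is a $k>0$, depending on the sequence $(p_n)$, such that $P(W\ge t)\le e^{-kt^2}$ for all $t\ge0$ and $n\ge2$. Any fixed positive $k<e^{-c}(1+(c-1)e^{-c})$ serves for all sufficiently large $n$.
\end{corollary}

\begin{proof}
With $r=\pi e^{2s}/(1-\pi+\pi e^{2s})$ we have $L'(s)=nr-\mu$ and $L''(s)=2nr(1-r)\le n/2$. As $L(0)=L'(0)=0$, it follows that $L(s)\le ns^2/4$. Markov's inequality and (\ref{ML}) at $\theta=2t\sigma^2/n$ now give (\ref{gauss}). The other claims hold because $\sigma^2/n$ is positive for each $n\ge2$ and, by (\ref{meanvar}), tends to $e^{-c}(1+(c-1)e^{-c})>0$.
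\end{proof}

In Corollary 1.1 of \cite{ggr} the constant $k$ is said to depend on $c$ alone, and this must be understood for large $n$. Indeed, $c$ places no restriction on $p_2$, while for $n=2$ we have $P(W\ge\sqrt{p/q})=q$, forcing $k\le(q/p)\log(1/q)$, which tends to zero as $p\to1$.

All that we need to know about the graph in order to prove Theorem \ref{thm-main} is contained in the following proposition.

\begin{proposition}\label{prop}
For all $n\ge1$, $p\in(0,1)$ and $x>-1$,
\[
E(1+x)^{Y/2}\le(1+q^{n-1}x)^{n/2}.
\]
\end{proposition}

This inequality is not new. Since each edge affects the degrees of only two vertices, it is an instance of the generalized H\"older inequality of \cite{finner}. Proposition 4.3 of \cite{prw} applies Finner's inequality to vertex degrees, and includes the limiting case $x\downarrow-1$. For the same reason the indicators of isolation form a read-$2$ family in the sense of \cite{glss}, whose tail bounds, proved by entropy methods, imply (\ref{left}) and (\ref{gauss}). \cite{duppala} rederive those tail bounds through moment generating functions and H\"older's inequality.

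The idea of applying H\"older's inequality conditionally and then using induction comes from the proofs of the general inequality. There the induction runs over the underlying independent variables, here the edges, and carries along a family of arbitrary functions. What we add is two observations. First, for isolated vertices an induction on $n$ need only carry the number $x$, which the removal of a vertex changes to $qx$. Second, the resulting bound is at most $\exp H(\theta)$ for every $n\ge2$, $p\in(0,1)$ and $\theta\ge0$, so that it yields the whole of Theorem \ref{thm-main}. The proof below uses none of the results just cited.

\section{Proof of Theorem \ref{thm-main}}\label{sec-proof}

We first prove the proposition, and then compare the function $L$ with the two bounds of the theorem.

\begin{proof}[Proof of Proposition \ref{prop}]
We use induction on $n$, with $p$ fixed. When $n=1$ we have $Y=1$, and equality holds. For $n\ge2$ let $K'$ be the graph induced by $K$ on $\{1,\ldots,n-1\}$, and $Y'$ its number of isolated vertices. Then $Y=B+I$, where $B$ counts the isolated vertices of $K'$ that are not joined to $n$, and $I$ indicates that $n$ is isolated. Given $K'$, the variable $B$ is Binomial$(Y',q)$ and $I$ is Bernoulli$(q^{n-1})$, so by the Cauchy-Schwarz inequality
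\[
E\left[(1+x)^{Y/2}\mid K'\right]
\le\sqrt{E\left[(1+x)^{B}\mid K'\right]E\left[(1+x)^{I}\mid K'\right]}
=(1+qx)^{Y'/2}(1+q^{n-1}x)^{1/2}.
\]
Since $qx>-1$, the induction hypothesis gives $E(1+qx)^{Y'/2}\le(1+q^{n-1}x)^{(n-1)/2}$, and taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Proposition \ref{prop} with $x=e^{2\theta/\sigma}-1$ gives (\ref{ML}). We have $L(0)=0$ and, as $\mu=n\pi$,
\begin{equation}\label{Lprime}
L'(s)=\mu\,\frac{(1-\pi)(e^{2s}-1)}{1-\pi+\pi e^{2s}}.
\end{equation}

Let $s\ge0$. The polynomial $z(pz+q)^{n-2}(npz+q)$ has nonnegative coefficients with sum $(n-1)p+1$, and its lowest term is $\pi z$. Setting $z=e^s\ge1$, keeping only the terms of degree two or more, and using $(n-1)p\ge1-\pi$, which is Bernoulli's inequality, we find
\[
\gamma_s\ge\big((n-1)p+1-\pi\big)(e^{2s}+1)\ge2(1-\pi)(e^{2s}+1).
\]
The denominator in (\ref{Lprime}) is at least $1$, and $(e^{2s}-1)/(e^{2s}+1)=\tanh s\le s$. Therefore
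\[
L'(s)\le\mu s(1-\pi)(e^{2s}+1)\le\mu s\gamma_s/2,
\]
and for $\theta\ge0$,
\[
\log M(\theta)\le L(\theta/\sigma)\le\frac\mu2\int_0^{\theta/\sigma}s\gamma_s\,ds=H(\theta).
\]

Now let $s\le0$. The numerator in (\ref{Lprime}) is nonpositive and the denominator is at least $1-\pi$, so $L'(s)\ge\mu(e^{2s}-1)\ge2\mu s$. Hence for $\theta\le0$,
\[
\log M(\theta)\le L(\theta/\sigma)=-\int_{\theta/\sigma}^0L'(s)\,ds\le\frac{\mu\theta^2}{\sigma^2}.
\]

Finally, Markov's inequality gives $P(W\ge t)\le e^{-\theta t}M(\theta)$ for every $\theta\ge0$, which proves (\ref{right}). It also gives $P(W\le-t)\le e^{\theta t}M(\theta)$ for every $\theta\le0$, and the choice $\theta=-t\sigma^2/(2\mu)$ proves (\ref{left}).
\end{proof}

\end{document}
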